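# The Price of a Moving Target in Online Classification with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal constant in the mistake bound for tracking a moving classifier in a reproducing kernel Hilbert space (RKHS). Suppose that the features have norm at most $R$, and that the examples are separated with margin one by a target of norm at most $U$ and path length at most $P$. The classical bound is $R^2(U^2+2UP)$. We give a simple decayed update that, knowing these parameters, makes at most $R^2(U^2+UP)$ mistakes. If $RU\ge1$ and the kernel has infinitely many orthogonal features of norm $R$, no deterministic learner can improve on this by more than a factor $1-\frac12(RU)^{-4}$ and three mistakes. For such kernels we also find the deterministic minimax bound under an arbitrary hinge loss budget, up to a factor $1+o(1)$ as $RU\to\infty$. In the same limit, turning a separating target of norm $U$ through an angle $\phi$ costs $(\sin\phi+o(1))R^2U^2$ mistakes. These last two bounds are attained by an exponentially large mixture of decayed implicit updates.

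**Keywords:** Online Learning, Implicit Updates, Moving Targets, Hinge Loss, Lower Bounds, Reproducing Kernel Hilbert Spaces.

## 1. Introduction

In online classification a learner sees an instance $x_t$, predicts a label, and is then told the correct label $y_t$. The algorithm ILK of Vishwanathan and Cheng keeps a hypothesis $f$ in an RKHS $\mathcal H$. After an example $(x,y)$ it replaces $f$ by the implicit update

$$f^+:=\arg\min_{h\in\mathcal H}\Big\{\tfrac12\|h-f\|^2+\eta L(x,y,h)\Big\}.\tag{1}$$

Take the binary hinge loss with margin one, a kernel with $k(x,x)\le R^2$, and $\eta=R^{-2}$. Their Theorem 2 then bounds the number of mistakes by

$$R^2U^2+2B,\tag{2}$$

whenever some fixed $u$ with $\|u\|\le U$ has cumulative loss at most $B$. They remark that decaying the old coefficients helps when the target moves, but do not analyze that case. We ask how good an extension of (2) to moving targets can be.

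A *moving target* is a sequence $\mathbf u=(u_1,\dots,u_T)$ in $\mathcal H$. We say that it has budgets $(U,P,B)$ if

$$\max_t\|u_t\|\le U,\qquad \sum_{t<T}\|u_{t+1}-u_t\|\le P,\qquad \sum_tL(x_t,y_t,u_t)\le B.\tag{3}$$

For $B=0$, the best upper bound known to us is $R^2(U^2+2UP)$. It is obtained by projecting the hypothesis onto a ball (Kivinen et al., 2004, following Herbster and Warmuth, 2001). The standard lower bound restarts a static problem after every jump of length $\sqrt2U$, and gives a drift term of about $R^2UP/\sqrt2$. These arguments place the coefficient of $R^2UP$ between $1/\sqrt2$ and $2$. We show that its worst-case value, approached as $RU\to\infty$, is $1$.

### 1.1 Paper Contributions

We normalize $R=1$. The general case follows by replacing $U$ and $P$ with $RU$ and $RP$. Our deterministic upper bounds hold for every kernel and every finite label set. Our lower bounds hold for binary classification with any *rich* kernel, meaning one for which infinitely many instances have orthonormal features. Two examples are the linear kernel on the unit ball of $\ell^2$ and the kernel $(1-|x-x'|)_+$ on $\mathbb R$.

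Fix a rich kernel. Let $V(U,P,B)$ be the least number of mistakes that a deterministic learner, knowing the budgets, can guarantee on all sequences that admit a target satisfying (3).

- **Separable data** (Theorems 5 and 7). For $U\ge1$,
$$\Big(1-\frac1{2U^4}\Big)U(U+P)-3\;\le\;V(U,P,0)\;\le\;U(U+P).$$
The learner is as cheap as the kernel Perceptron. A variant that knows only $U$ makes at most $1.035\,U^2+UP+4B$ mistakes.

- **Arbitrary hinge loss** (Corollary 9). Let $M^*$ be the positive solution of
$$M^*=B+\sqrt{U(U+P)\,M^*}.\tag{4}$$
Then $V(U,P,B)/M^*\to1$ as $U\to\infty$, uniformly in $P$ and $B$. Note that $M^*\le U(U+P)+2B$, which extends (2).

- **A sine law** (Corollary 10). If a separating target of norm $U\ge2$ turns through the angles $\phi_1,\dots,\phi_K$, the deterministic minimax number of mistakes is $U^2(1+\sum_j\sin\phi_j)$, up to an error $O((K+1)U\ln U)$.

The upper bounds in the last two items use a learner whose running time is exponential in the number of mistakes. Appendix A shows that on separable binary data, randomization halves $V(U,P,0)$ asymptotically and does no better.

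## 2. Decayed Updates in an RKHS

Let $\mathcal Y$ be finite and let $k$ be a kernel on $\mathcal X\times\mathcal Y$. Put $z(x,y,y'):=k((x,y),\cdot)-k((x,y'),\cdot)$, and assume that $\|z(x,y,y')\|\le1$. We use the maximum multiclass hinge loss

$$L(x,y,f):=\max_{y'\ne y}\big(1-\langle f,z(x,y,y')\rangle\big)_+ .$$

Binary classification with a kernel on $\mathcal X$ is the case $f(x,y)=\frac y2f(x)$. There $z(x,y,-y)=y\,k(x,\cdot)$, and the assumption reads $k(x,x)\le1$. Throughout, $f^+$ is the exact minimizer in (1).

### 2.1 Scheduled Decay

Our first learner has parameters $U>0$ and $P_0\in[0,\infty]$. It keeps a hypothesis $f$ and a clock $s$, both initially zero. Its decay rate is

$$\tau(s):=\begin{cases}U^{-2}&\text{if }U^2/2\le s\le U^2/2+UP_0,\\0&\text{otherwise.}\end{cases}$$

The learner predicts a label $\hat y_t\in\arg\max_yf(x_t,y)$, and does nothing if this is correct. After a mistake it sets $z=z(x_t,y_t,\hat y_t)$ and follows

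$$f'(s)=z-\tau(s)f(s)\tag{5}$$

for one unit of clock time. Following (5) from $s$ to $s+h$ gives

$$f(s+h)=\beta f(s)+\alpha z,\quad\text{where}\quad \omega(r):=e^{-\int_r^{s+h}\tau},\quad\beta:=\omega(s),\quad\alpha:=\int_s^{s+h}\omega .\tag{6}$$

A unit step outside the decay window has $\alpha=\beta=1$. This is the Perceptron step, and on a mistaken binary trial it coincides with (1) for $\eta=1$. A unit step inside the window has $\beta=e^{-1/U^2}$ and $\alpha=U^2(1-\beta)$.

### 2.2 Mixed Decay

Our second learner runs ILK under many decay schedules at once. It has parameters $U\ge1$, $\eta\in(0,1]$ and $\epsilon\in(0,1)$. Let $E(x,y,f)\ge0$ be the minimum value in (1), and define the *charge*

$$q(x,y,f):=\min\Big\{1,\frac{E(x,y,f)}{\eta(2-\eta)}\Big\}.$$

Put $J:=\lceil2\epsilon^{-1}\ln U\rceil$, $G:=2J+1$ and $p:=\epsilon^2/8$. The available decay factors are

$$\beta(\lambda):=\frac{1-\lambda}{1+\lambda},\qquad\lambda\in\Lambda:=\{e^{j\epsilon}:j=-J,\dots,J\}.$$

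The learner keeps a weighted pool of hypotheses, initially the zero hypothesis with weight one. It predicts a label whose weighted average charge is smallest. It changes the pool only after a mistake, and then treats every member $f$ as follows.

1. The weight of $f$ is multiplied by $e^{-\epsilon q(x_t,y_t,f)}$.
2. The member $f$ is replaced by $G+1$ children. The child $f^+$ receives a fraction $1-p$ of the weight. For each $\lambda\in\Lambda$, the child $\beta(\lambda)f^+$ receives a fraction $p/G$.

## 3. Dual Progress Against a Moving Target

By duality, $E(x,y,f)$ is the dual progress on which Vishwanathan and Cheng base their mistake bounds. In this section we bound the total progress when the target moves. We start with two standard facts about a single trial.

**Lemma 1** *For all $f,u\in\mathcal H$ and $y\ne y'$,*

$$2E(x,y,f)\le\|u-f\|^2-\|u-f^+\|^2+2\eta L(x,y,u),\tag{7}$$

$$E(x,y,f)+E(x,y',f)\ge\eta(2-\eta).\tag{8}$$

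**Proof** The objective in (1) is 1-strongly convex, so its value at $u$ is at least $E(x,y,f)+\frac12\|u-f^+\|^2$. This is (7).

For (8), let $z=z(x,y,y')$. Since $L(x,y,h)\ge1-\langle f,z\rangle-\|h-f\|$, we have $E(x,y,f)\ge\eta(1-\langle f,z\rangle)-\eta^2/2$. The same bound holds for $y'$ with $-z$ in place of $z$. Add the two. ∎

**Lemma 2** *Let $f_1=0$ and $f_{t+1}=\beta_tf_t^+$. Suppose that $\beta_t=1$ when $u_{t+1}=u_t$, and that otherwise $\beta_t=\beta(\lambda_t)$ for some $\lambda_t>0$. Then*

$$2\sum_{t=1}^TE(x_t,y_t,f_t)\le\frac{\|u_1\|^2+\|u_T\|^2}2+\sum_{t:\,u_{t+1}\ne u_t}c_t+2\eta\sum_{t=1}^TL(x_t,y_t,u_t),$$

*where $c_t:=\frac14\big(\lambda_t^{-1}\|u_{t+1}-u_t\|^2+\lambda_t\|u_{t+1}+u_t\|^2\big)$.*

**Proof** Suppose that the target changes after trial $t$. We have

$$u_{t+1}-f_{t+1}=\beta_t(u_t-f_t^+)+(u_{t+1}-\beta_tu_t),$$

so the Cauchy–Schwarz inequality gives

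$$\|u_{t+1}-f_{t+1}\|^2\le\|u_t-f_t^+\|^2+\frac{\|u_{t+1}-\beta_tu_t\|^2}{1-\beta_t^2}.$$

With $a=u_{t+1}-u_t$ and $b=u_{t+1}+u_t$, the last term equals

$$\frac{\|a+\lambda_tb\|^2}{4\lambda_t}=c_t+\frac{\|u_{t+1}\|^2-\|u_t\|^2}2 .$$

If the target does not change, then $u_{t+1}-f_{t+1}=u_t-f_t^+$. Now sum (7) over $t$ and telescope. ∎

The infimum of $c_t$ over $\lambda_t$ is $\frac12\|u_{t+1}-u_t\|\,\|u_{t+1}+u_t\|$. This leads us to measure a moving target by

$$C(\mathbf u):=\frac12\sum_{t=0}^T\|u_{t+1}-u_t\|\,\|u_{t+1}+u_t\|,\qquad u_0:=u_{T+1}:=0.$$

A fixed target $u$ has $C=\|u\|^2$.

**Lemma 3** *(a) Deleting terms from $\mathbf u$ does not increase $C(\mathbf u)$.*

*(b) If $\mathbf u$ satisfies (3), then $C(\mathbf u)\le U(U+P)$.*

*(c) If all $u_t$ have norm $U$, and $\phi_t$ is the angle between $u_t$ and $u_{t+1}$, then $C(\mathbf u)=U^2(1+\sum_{t=1}^{T-1}\sin\phi_t)$.*

**Proof** Let $a=v-u$ and $b=v+u$. The operator $v\otimes v-u\otimes u=\frac12(a\otimes b+b\otimes a)$ has eigenvalues $\frac12(\langle a,b\rangle\pm\|a\|\|b\|)$, apart from zeros. Its trace norm is therefore $\|a\|\|b\|$, and (a) is the triangle inequality for that norm.

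Part (b) follows from $\|u_{t+1}+u_t\|\le2U$, since the two end terms contribute at most $U^2$. In (c) the two factors are $2U\sin(\phi_t/2)$ and $2U\cos(\phi_t/2)$. ∎

## 4. Mistake Bounds

We first prove the lower bounds, and then show that the learners of Section 2 meet them.

### 4.1 Lower Bounds

The adversary presents orthogonal instances. Its target builds up each coordinate geometrically before that coordinate is needed, and lets it fade geometrically afterwards. The following lemma chooses the rates so that the norm stays constant.

**Lemma 4** *Let $W>0$ and $\phi_1,\dots,\phi_K\in[0,\pi]$. Put $\sigma_j:=\sin\phi_j$, $\sigma_0:=\sigma_{K+1}:=1$, and*

$$n_j:=\tfrac W2(\sigma_j+\sigma_{j+1}),\qquad j=0,\dots,K.$$

*Let $v_0,\dots,v_K$ be orthogonal vectors with $\|v_j\|^2=n_j$. Then there are vectors $w_0,\dots,w_K$ such that*

$$w_j-v_j\in\operatorname{span}\{v_i:i\ne j\},\qquad\|w_j\|^2=W,\qquad\langle w_{j-1},w_j\rangle=W\cos\phi_j .$$

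**Proof** Let $\beta_j:=\cos\phi_j/(1+\sigma_j)$ for $1\le j\le K$, and $\beta_0:=\beta_{K+1}:=0$. In all cases $\beta_j^2(1+\sigma_j)=1-\sigma_j$. Starting from $a_{-1}=b_{K+1}=0$, define

$$a_j:=v_j+\beta_ja_{j-1},\qquad b_j:=v_j+\beta_{j+1}b_{j+1}.$$

Forward induction gives $\|a_j\|^2=n_j+\frac W2(1-\sigma_j)=\frac W2(1+\sigma_{j+1})$. Backward induction likewise gives $\|b_j\|^2=\frac W2(1+\sigma_j)$. Set

$$w_j:=a_j+\beta_{j+1}b_{j+1}=\beta_ja_{j-1}+b_j .$$

The first claim is immediate. Since $a_j\perp b_{j+1}$, we have $\|w_j\|^2=\frac W2(1+\sigma_{j+1})+\frac W2(1-\sigma_{j+1})=W$. Finally,

$$\langle w_{j-1},w_j\rangle=\beta_j\big(\|a_{j-1}\|^2+\|b_j\|^2\big)=\beta_jW(1+\sigma_j)=W\cos\phi_j .\qquad∎$$

For $\boldsymbol\phi=(\phi_1,\dots,\phi_K)$, let $V_{\boldsymbol\phi}(U)$ be the deterministic minimax number of mistakes over the following sequences. The trials split into $K+1$ consecutive, possibly empty, blocks. Each block has a target of norm $U$ with zero loss on it, and the angles between successive targets are $\phi_1,\dots,\phi_K$.

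**Theorem 5** *For binary classification with a rich kernel, and for all $U\ge1$, $P,B\ge0$ and $\boldsymbol\phi$,*

$$V_{\boldsymbol\phi}(U)\ge U^2\Big(1+\sum_{j=1}^K\sin\phi_j\Big)-K-1,\tag{9}$$

$$V(U,P,B)\ge\Big(1-\frac1{2U^4}\Big)M^*-3.\tag{10}$$

**Proof** Fix a margin $g\in(0,1]$, put $W=U^2/g^2$, and take $n_j$ from Lemma 4. Note that

$$\sum_{j=0}^Kn_j=W\Big(1+\sum_{j=1}^K\sin\phi_j\Big).$$

Present $T=\sum_j\lfloor n_j\rfloor$ instances with orthonormal features, in blocks of sizes $\lfloor n_j\rfloor$. Label each instance against the learner's prediction, so that the learner makes $T$ mistakes.

Let $z_t=y_tk(x_t,\cdot)$, and let $\xi_0,\dots,\xi_K$ be orthonormal vectors orthogonal to every $z_t$. Apply Lemma 4 to

$$v_j:=\sum_{t\in\text{block }j}z_t+\sqrt{n_j-\lfloor n_j\rfloor}\;\xi_j ,$$

and use $gw_j$ as the target of block $j$. These targets have norm $U$ and the prescribed angles. For $t$ in block $j$ we have $\langle gw_j,z_t\rangle=g$, so the loss is $1-g$ on every trial. Taking $g=1$ proves (9).

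For (10), take $g=\sqrt{U(U+P)/M^*}$. By (4),

$$g\le1,\qquad B=(1-g)M^*,\qquad W\ge U^2\ge1,\qquad W(1+P/U)=M^*.$$

Let $\phi=\arcsin(1/W)$ and $\theta=1-\frac1{2W^2}$, and use $K=\lfloor\theta WP/U\rfloor$ angles equal to $\phi$. We have

$$\cos\frac\phi2\ge\frac{1+\cos\phi}2\ge\frac{1+\cos^2\phi}2=\theta .$$

Each jump of the target therefore has length $U\sin\phi/\cos(\phi/2)\le U/(\theta W)$, and the path length is at most $P$.

All $n_j$ other than $n_0$ and $n_K$ equal $1$, and $\sum_jn_j=W+K$. Hence $W+K-2\le T\le W+K\le M^*$. The total loss is thus at most $(1-g)M^*=B$, and

$$T\ge W+\theta WP/U-3\ge\theta M^*-3.\qquad∎$$

### 4.2 Scheduled Decay

The classical analysis tracks $\|u-f\|^2$, and charges every move as if it were made directly against $f$. A target confined to a ball cannot keep moving in that way. We use a logarithmic potential that takes advantage of this.

Let $N$ solve $N'=1-2\tau N$ with $N(0)=0$. Then $N(s)=s$ before the decay window, $N(s)=U^2/2$ inside it, and $N(s)=s-UP_0$ after it.

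**Lemma 6** *Let $z(s)$ and $u(s)$ be step functions on $[0,S]$. Assume that $\|u(s)\|\le U$, that the jumps of $u$ have total length at most $P$, and that $\ell(s):=(1-\langle u(s),z(s)\rangle)_+$ has integral at most $B$. Let $f$ solve (5) with $f(0)=0$, and assume that*

$$\|f(s)\|^2\le N(s)\quad\text{for all }s\in[0,S].\tag{11}$$

*(a) If $B=0$ and $P_0=P$, then $S\le U(U+P)$.*

*(b) If $P_0=\infty$, then $S\le1.035\,U^2+UP+4B$.*

**Proof** Write $\nu=N/U^2$, and for $\|u\|\le U$ define

$$Q(s,u):=1-\frac{2\langle u,f(s)\rangle}{U^2}+\nu(s)\Big(1+\frac{\|u\|^2}{U^2}\Big).$$

Then $Q(0,u)=1$. By (11) we have $\|f\|\le U\sqrt\nu$, so

$$Q\ge\nu+\Big(1-\frac{\sqrt\nu\,\|u\|}U\Big)^2\ge\nu+(1-\sqrt\nu)_+^2\ge\frac12 .\tag{12}$$

*When the target jumps.* We have $\nabla_uQ=2(\nu u-f)/U^2$. Again by (11),

$$\|\nu u-f\|^2\le\nu^2\|u\|^2-2\nu\langle u,f\rangle+\nu U^2=U^2\nu(Q-\nu)\le\frac{U^2Q^2}4 .$$

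Thus $\|\nabla_u\ln Q\|\le1/U$ on the ball. Since the ball is convex, all jumps together increase $\ln Q$ by at most $P/U$.

*Between jumps.* Let $w=1+\|u\|^2/U^2\le2$. Using $\langle u,f\rangle'\ge1-\ell-\tau\langle u,f\rangle$ and $\nu'=U^{-2}-2\tau\nu$, we obtain

$$Q'+\tau Q\le\frac{2\ell}{U^2}-\frac{2-w}{U^2}+\tau(1-\nu w).$$

The last term is zero outside the window. Inside the window $\tau=U^{-2}$ and $\nu=\frac12$, so it equals $(2-w)/(2U^2)$. In both cases $Q'+\tau Q\le2\ell/U^2$. By (12) this gives $(\ln Q)'\le-\tau+4\ell/U^2$.

Combining the two estimates, the final value of $Q$ satisfies

$$\ln Q\le\frac PU-\int_0^S\tau+\frac{4B}{U^2}.\tag{13}$$

For (a), suppose that $S>U(U+P)$. The whole window has then passed, so $\int_0^S\tau=P/U$ and (13) gives $Q\le1$. But (12) gives $Q\ge\nu(S)=(S-UP)/U^2>1$, a contradiction.

For (b), we may assume that $S\ge U^2/2$. Then $\int_0^S\tau=S/U^2-\frac12$ and $\nu(S)=\frac12$, so (12) gives $Q\ge2-\sqrt2$. Substitute into (13) and use $\frac12-\ln(2-\sqrt2)<1.035$. ∎

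**Theorem 7** *Suppose that the examples admit a target with budgets $(U,P,B)$. If $B=0$, scheduled decay with $P_0=P$ makes at most $U(U+P)$ mistakes. For every $B$, scheduled decay with $P_0=\infty$ makes at most $1.035\,U^2+UP+4B$ mistakes.*

**Proof** The final clock value $S$ is the number of mistakes. On the interval $(m-1,m]$, let $z(s)$ and $u(s)$ be the update direction and the target at the $m$-th mistake. Restricting to mistaken trials increases neither the path length nor the loss. To apply Lemma 6, it only remains to check (11).

Assume that (11) holds at an integer $s<S$, and let $0\le h\le1$. The mistake implies $\langle f(s),z\rangle\le0$. In the notation of (6), the Cauchy–Schwarz inequality gives $\alpha^2\le h\int_s^{s+h}\omega^2$. Therefore

$$\|f(s+h)\|^2\le\beta^2N(s)+\alpha^2\le\beta^2N(s)+\int_s^{s+h}\omega^2=N(s+h).$$

Now (11) follows by induction. ∎

Since $M^*=U(U+P)$ when $B=0$, Theorems 5 and 7 give the first result of Section 1.1.

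### 4.3 Mixed Decay

Lemma 2 requires decay factors that depend on the target. Mixed decay learns them. For fixed $\epsilon$ and $\eta$, this costs $O(\ln\ln U)$ mistakes per change of target as $U\to\infty$.

**Theorem 8** *Let $\mathbf u$ be any target with $\max_t\|u_t\|\le U$, at most $K$ changes, and cumulative loss at most $B$. The number of mistakes $M$ made by mixed decay satisfies*

$$(1-\epsilon)M\le\frac{C(\mathbf u)+K+2\eta B}{\eta(2-\eta)}+\frac{2K}\epsilon\ln\frac{8G}{\epsilon^2}.$$

**Proof** Correct trials leave the pool unchanged. By Lemma 3(a) we may delete them and assume that every trial is a mistake.

*The total weight.* By (8), $q(x_t,y_t,f)+q(x_t,\hat y_t,f)\ge1$ for every $f$. Since $\hat y_t$ has the smallest average charge, the average charge of $y_t$ is at least $\frac12$. For $q\in[0,1]$ we have $e^{-\epsilon q}\le1-q(1-e^{-\epsilon})$. Each mistake therefore multiplies the total weight by at most

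$$\frac{1+e^{-\epsilon}}2=e^{-\epsilon/2}\cosh\frac\epsilon2\le e^{-\epsilon/2+\epsilon^2/8}.\tag{14}$$

*One line of descent.* At a change of target, put $a=\|u_{t+1}-u_t\|>0$, $b=\|u_{t+1}+u_t\|$ and $\lambda^*=a/b\in(0,\infty]$. Note that $a,b\le2U$ and $e^{J\epsilon}\ge U^2$. Choose $\lambda_t\in\Lambda$ as follows.

- If $|\ln\lambda^*|\le J\epsilon$, take $\lambda_t$ within a factor $e^{\epsilon/2}$ of $\lambda^*$. Then $c_t\le\frac12ab\cosh(\epsilon/2)$.
- If $\lambda^*<e^{-J\epsilon}$, take $\lambda_t=e^{-J\epsilon}$. Then $a^2/\lambda_t\le ab$ and $\lambda_tb^2\le4$, so $c_t\le\frac14ab+1$.
- If $\lambda^*>e^{J\epsilon}$, take $\lambda_t=e^{J\epsilon}$. By symmetry, again $c_t\le\frac14ab+1$.

Follow the line of descent $f_1,f_2,\dots$ that uses these decay factors at the changes and no decay elsewhere. Write $\Sigma=\sum_tE(x_t,y_t,f_t)$. Lemma 2 gives

$$2\Sigma\le\cosh(\epsilon/2)\,C(\mathbf u)+K+2\eta B.\tag{15}$$

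The final weight of this line is at least

$$(1-p)^M(p/G)^K\exp\Big(-\frac{\epsilon\Sigma}{\eta(2-\eta)}\Big),$$

and it cannot exceed the total weight. Compare with (14), take logarithms, use $-\ln(1-p)\le2p=\epsilon^2/4$, and multiply by $2/\epsilon$. This yields

$$\Big(1-\frac{3\epsilon}4\Big)M\le\frac{2\Sigma}{\eta(2-\eta)}+\frac{2K}\epsilon\ln\frac{8G}{\epsilon^2}.$$

Insert (15) and divide by $\cosh(\epsilon/2)$. The claim follows because $1/\cosh(\epsilon/2)\ge1-\epsilon^2/8$ and $(1-3\epsilon/4)(1-\epsilon^2/8)\ge1-\epsilon$. ∎

A drifting target may change on every trial. We handle this by ignoring moves that are small compared with the margin.

**Corollary 9** *For binary classification with a rich kernel, as $U\to\infty$ and uniformly in $P,B\ge0$,*

$$1-O(U^{-2})\le\frac{V(U,P,B)}{M^*}\le1+O\Big(\Big(\frac{\ln U}U\Big)^{1/3}\Big).$$

*Mixed decay attains the upper bound for every kernel and label set of Section 2.*

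**Proof** The lower bound follows from (10) and $M^*\ge U^2$.

For the upper bound, let $\epsilon=(\ln U/U)^{1/3}$, which is at most $\frac12$ for large $U$. Given $\mathbf u$ satisfying (3), set $\tilde u_1=u_1$. For $t>1$, set $\tilde u_t=\tilde u_{t-1}$ if $\|u_t-\tilde u_{t-1}\|\le\epsilon$, and $\tilde u_t=u_t$ otherwise. This sequence has path length at most $P$, and hence $K\le P/\epsilon$ changes.

Let $v_t=\tilde u_t/(1-\epsilon)$. For $\|z\|\le1$,

$$1-\langle v_t,z\rangle\le1-\frac{\langle u_t,z\rangle-\epsilon}{1-\epsilon}=\frac{1-\langle u_t,z\rangle}{1-\epsilon}.$$

So $\mathbf v$ has loss at most $B/(1-\epsilon)$ and norms at most $2U$. By Lemma 3(b), $C(\mathbf v)\le U(U+P)/(1-\epsilon)^2$.

Run mixed decay with radius $2U$ and $\eta=\sqrt{U(U+P)/M^*}\le1$. By (4),

$$U(U+P)+2\eta B=\eta(2-\eta)M^*,\qquad K\le\frac{\eta^2M^*}{\epsilon U}.$$

Theorem 8, applied to $\mathbf v$, now gives

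$$(1-\epsilon)\frac M{M^*}\le\frac1{(1-\epsilon)^2}+\frac1{\epsilon U}+\frac2{\epsilon^2U}\ln\frac{8G}{\epsilon^2}=1+O(\epsilon).\qquad∎$$

**Corollary 10** *For binary classification with a rich kernel, $U\ge2$, and any angles $\phi_1,\dots,\phi_K$,*

$$-K-1\le V_{\boldsymbol\phi}(U)-U^2\Big(1+\sum_{j=1}^K\sin\phi_j\Big)\le O\big((K+1)U\ln U\big).$$

*The upper bound is attained by a learner that knows only $U$.*

**Proof** The lower bound is (9). For the upper bound, apply Theorem 8 with $\eta=1$, $\epsilon=1/U$ and $B=0$. Since $G=O(U\ln U)$, it gives $M\le(1+2/U)C(\mathbf u)+O(KU\ln U)$. By Lemma 3(a) and (c), $C(\mathbf u)\le U^2(1+\sum_j\sin\phi_j)\le(K+1)U^2$. ∎

## 5. Related Work

For a fixed separating target, $R^2U^2$ is the bound of Novikoff (1962), and it is well known that orthogonal instances make it tight. Herbster and Warmuth (2001) used projections to obtain path length bounds for linear regression. The closest work to ours is that of Kivinen et al. (2004), who proved such bounds for kernel classifiers. Their bound for a projecting learner is governed by $U^2+2UP$. Their bound for NORMA, which decays on every trial, also involves the horizon and the squared increments of the target.

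Shrinking the hypothesis after each mistake is not new. It is used in the Shifting Perceptron of Cavallanti et al. (2007) and in the Forgetron of Dekel et al. (2008). What Theorem 7 adds is the schedule and the potential $\ln Q$, which together give the optimal constant.

Lower bounds in terms of path length were proved by Zhang et al. (2018) for dynamic regret, and by Sakaue et al. (2025) for prediction with surrogate losses. These settle orders of growth. We know of no earlier pair of upper and lower bounds for tracking a classifier in a Hilbert space whose drift constants agree.

Inequality (7) is standard in the analysis of implicit updates (Kulis and Bartlett, 2010; Campolongo and Orabona, 2020). The dual progress view is due to Shalev-Shwartz and Singer (2006), and was developed further for implicit updates by Chen and Orabona (2023). Lemma 2 amounts to multiplying $k$ by a kernel on time, and so is close in spirit to the reduction from dynamic to static regret of Jacobsen et al. (2025). The pool in Section 2.2 is a weighted majority scheme (Littlestone and Warmuth, 1994) with a switching prior in the manner of Herbster and Warmuth (1998) and Vovk (1999). We charge its members their truncated dual progress instead of their mistakes. This avoids the factor of two that deterministic voting would otherwise lose.

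## 6. Outlook and Discussion

For rich kernels and large $U$, tracking a classifier of norm $U$ along a path of length $P$ is asymptotically as hard as learning a fixed classifier of squared norm $U^2+UP$. This is the limit of any extension of (2) to moving targets that is stated in terms of the budgets (3), whatever the deterministic update rule.

The halving of the drift term does not extend to every loss that ILK handles. Consider noise-free regression under squared error, where the static bound is also $U^2$. Repeat one instance with $k(x,x)=1$, and let the target value be $\pm U$. Change its sign with probability $p$ on each trial, and stop after $K$ changes, so that $P=2UK$. Every learner has expected squared error at least $4U^2p(1-p)$ per trial, and the expected number of trials is $K/p$. The expected total is at least $2(1-p)UP$, so here the classical coefficient $2$ is necessary.

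Two questions remain open. Mixed decay keeps $(G+1)^M$ hypotheses, and we do not know an efficient learner that attains Corollary 9 for all $B$. Also, when $B$ is far larger than $U(U+P)$, the error term in Corollary 9 can exceed $M^*-B$. In that regime we have not determined the leading constant of $V-B$.

## Appendix A. Randomized Predictions

Here the sequence of examples is fixed in advance, and expectations are taken over the learner's coins.

**Theorem 11** *Consider binary sequences that admit a target with budgets $(U,P,0)$. Some randomized learner, knowing $U$ and $P$, makes at most $\frac12e^{2/U^2}U(U+P)$ mistakes in expectation. If the kernel is rich and $U\ge1$, then every randomized learner makes at least $\frac12\big(1-\frac1{2U^4}\big)U(U+P)-\frac32$ mistakes in expectation on some such sequence.*

**Proof** The target in the proof of (10) can be built for any labels. Under independent uniform labels, every learner errs on half of the $T$ trials in expectation. This gives the lower bound.

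For the upper bound, modify scheduled decay with $P_0=P$. Predict $+1$ with probability $\frac12+f(x_t)$, clipped to $[0,1]$. Let $z=y_tk(x_t,\cdot)$ and $m=\langle f,z\rangle$. The error probability $p_t$ is then $\frac12-m$, clipped to $[0,1]$. Whatever the prediction was, follow (5) for clock time $2\theta p_t$, where $\theta=e^{-2/U^2}$.

We check (11) by induction. Let $0<h\le2\theta p_t$, so that $m<\frac12$, $h\le2$ and $h\le\theta(1-2m)$. Use the notation of (6), and put $I=\int_s^{s+h}\omega^2$. We have $\alpha^2\le hI$. Since $\theta\le\beta\le\omega\le1$, we also have $\theta I\le\alpha\beta\le I$. It follows that

$$2\alpha\beta m+\alpha^2\le\begin{cases}\big(2m+\theta(1-2m)\big)I\le I&\text{if }m\ge0,\\[2pt]\big(2\theta m+\theta(1-2m)\big)I\le I&\text{if }m<0.\end{cases}$$

Hence $\|f(s+h)\|^2\le\beta^2N(s)+I=N(s+h)$. Lemma 6(a) now bounds the final clock value $2\theta\sum_tp_t$ by $U(U+P)$. ∎
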